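# Optimal Regret Tails for Bandit Convex Optimization over Strongly Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For bandit convex optimization over strongly convex sets, a single run of bandit Frank-Wolfe with line search has regret $O(T^{3/4}\sqrt{\ln(e/\gamma)})$ with probability $1-\gamma$, for every $\gamma$ at once. Newer algorithms reach $\tilde O(\sqrt T)$ regret, but they are tuned to one confidence level. In this paper, we ask for the smallest $\sigma$ such that one algorithm has regret at most $\sigma\sqrt{\ln(e/\gamma)}$ at all confidence levels. For $\alpha_K$-strongly convex sets of diameter $D$ in $\mathbb R^d$ and polynomially large $T$, we show that the worst-case answer is
$$\min\{1/(\alpha_KD),\sqrt d\}^{1/3}\sqrt d\;T^{2/3},$$
up to a factor $O(\ln^{1/3}(ed))$ and with no logarithm of $T$. Curvature therefore lowers the dimension factor from $d^{2/3}$ to $\sqrt d$. More generally, we determine, up to logarithmic factors in the exponent, the lightest regret tail compatible with a given expected regret, and attain it at all thresholds with one projection-free algorithm.

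**Keywords:** Bandit Convex Optimization · Strongly Convex Sets · High-Probability Regret

## 1 Introduction

In bandit convex optimization (BCO), a learner picks $\mathbf x_t$ from a convex body $\mathcal K\subseteq\mathbb R^d$ in each of $T$ rounds, and sees only the value $f_t(\mathbf x_t)$ of a convex loss. Its performance is measured by
$$\mathrm{Regret}(T)=\sum_{t=1}^Tf_t(\mathbf x_t)-\min_{\mathbf x\in\mathcal K}\sum_{t=1}^Tf_t(\mathbf x).$$
Since the learner randomizes, a small expected regret does not rule out bad runs.

Zhang et al. [18] give a high-probability bound over strongly convex sets for bandit Frank-Wolfe with line search (BFW-LS). Their parameters do not depend on the confidence level, so their bound controls the whole upper tail. We say that an algorithm has *sub-Gaussian scale* $\sigma$ if, for every loss sequence,
$$\Pr\left[\mathrm{Regret}(T)>\sigma\sqrt{\ln(e/\gamma)}\right]\le\gamma\qquad\text{for all }\gamma\in(0,1).$$
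When the other problem parameters are constant, BFW-LS has scale $O(\sqrt d\,T^{3/4})$.

The state-of-the-art algorithm of He and Zhang [15] is much better at a prescribed confidence level. Tuned to $\gamma=e^{-L}$ with $L\ge d$, it has regret $\tilde O(d\sqrt{LT})$. However, beyond that level only the trivial bound $T$ remains. The scale certified in this way is at least of order $\max\{d\sqrt{LT},T/\sqrt L\}\ge\sqrt d\,T^{3/4}$, which is again the rate of BFW-LS. It is thus natural to ask: *what is the optimal sub-Gaussian scale, and does strong convexity of the set improve it?*

We answer both questions by finding how much expected regret a light tail costs. Let $\kappa\in[1,\sqrt d]$ be the ratio of the outer and inner radii of $\mathcal K$, capped at $\sqrt d$. For a strongly convex set, one can take $\kappa\le8/(\alpha_KD)$. We show that, up to logarithmic factors, pushing the probability of regret $\varepsilon T$ below $e^{-L}$ costs expected regret $L\,\Pi(\varepsilon)$, where
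$$\Pi(\varepsilon)=\min\left\{\frac{\kappa^2d}{\varepsilon^3},\ \frac{d^2}{\varepsilon}\right\}.\tag{1}$$
Every algorithm must pay this price on some strongly convex set. Our algorithm meets such requirements at all thresholds simultaneously by paying the sum of their prices. For a sub-Gaussian tail, the most expensive threshold is $\varepsilon=\kappa/\sqrt d$, which yields the scale $\kappa^{1/3}\sqrt d\,T^{2/3}$.

## 2 Related Work

We discuss algorithms for BCO first, and then earlier studies of regret tails.

### 2.1 Bandit Convex Optimization

Flaxman et al. [7] obtain $O(T^{3/4})$ expected regret with the one-point gradient estimator. Using linear optimization instead of projections, Chen et al. [6] obtain $O(T^{4/5})$, and Garber and Kretzu [13] recover $O(T^{3/4})$ by blocking. Zhang et al. [18] remove the blocking over strongly convex sets, together with a $\sqrt{\log T}$ factor in the high-probability bound.

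Polynomial-time algorithms with $\tilde O(\sqrt T)$ regret begin with Bubeck et al. [5]. Their dimension factor has been reduced to $d^{7/2}$ by Fokkema et al. [8] and to $d^{3/2}$ by Bakhtiari et al. [2].

The closest work is that of He and Zhang [15]. They give upper and lower bounds, matching up to logarithms, at one prescribed level $\gamma=e^{-L}$ with $L\ge d$. For $T\ge d^3L$, the rate is $\tilde\Theta(d\sqrt{LT})$ on every convex body, so the shape of the set no longer matters. We use their algorithm as a subroutine, and our hard sets are curved versions of theirs. Their bounds do not relate different confidence levels, or the tail to a much smaller mean.

### 2.2 Tails of the Regret

For finitely many adversarial arms, Neu [16] proves bounds that hold at all confidence levels. Gerchinovitz and Lattimore [14] show that such bounds cannot be sub-Gaussian at scale $\sqrt T$. For stochastic bandits, Simchi-Levi et al. [17] establish the optimal trade-off between expected regret and tail risk. With two arms their price is of order $1/\varepsilon$, which already points to the exponent $2/3$.

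The general method of Foster et al. [9] has a tunable regret bound that is linear in $\ln(1/\gamma)$. A scale of $\mathrm{poly}(d,\log T)\,T^{2/3}$ for BCO can be extracted from it, without an efficient algorithm. To our knowledge, the price (1), the dependence of the optimal scale on dimension and curvature, and the absence of $\log T$ factors are new.

## 3 Main Results

This section gives the preliminaries, the algorithm, and the upper and lower bounds. All proofs are in the supplementary material after the references. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 3.1 Preliminaries

**Definition 1** ([12]). *A convex set $\mathcal K$ is $\alpha_K$-strongly convex if, for all $\mathbf x,\mathbf y\in\mathcal K$ and $\lambda\in[0,1]$, it contains the Euclidean ball of radius $\lambda(1-\lambda)\frac{\alpha_K}2\|\mathbf x-\mathbf y\|_2^2$ around $\lambda\mathbf x+(1-\lambda)\mathbf y$.*

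**Assumption 1.** *The set $\mathcal K$ is compact and convex, and $r\mathcal B^d\subseteq\mathcal K\subseteq R\mathcal B^d$, where $\mathcal B^d$ is the Euclidean unit ball.*

**Assumption 2.** *The losses $f_t:\mathcal K\to[0,1]$ are convex and fixed before the game starts.*

For losses with $|f_t|\le M$, the bounds are multiplied by $2M$. Our upper bounds need no Lipschitz condition, and our lower bounds hold even for Lipschitz losses. We write
$$\kappa=\min\{R/r,\sqrt d\},\qquad\varepsilon_*=\kappa/\sqrt d.$$
The two terms in (1) are equal at $\varepsilon_*$.

An $\alpha_K$-strongly convex set of diameter $D$ contains the ball of radius $\alpha_KD^2/8$ around the midpoint of a diameter. Taking this point as the origin and $R=D$ gives
$$\kappa\le\min\{8/(\alpha_KD),\sqrt d\}.\tag{2}$$

Besides standard concentration inequalities [4,10], we need one external result. In it, a *learner* keeps a state, computes its decision from the state and a fresh random seed, and updates the state from the seed and the observed loss. An *adaptive adversary* may use its own randomness and all earlier seeds.

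**Lemma 1** (Theorem 6 and Remark 8 in He and Zhang [15]). *Let $n\ge1$, $\gamma\in(0,1)$, and $\nu=n/(d+\ln(1/\gamma))$. Under Assumption 1, there are a learner and a number $h\in[1,\ln(e+\nu)]$ such that, against any adaptive adversary with convex losses in $[0,1]$, with probability at least $1-\gamma$,*
$$\frac{\mathrm{Regret}(n)}n\le Cd\sqrt{\frac h\nu}\,\ln\left(e+\frac{\kappa^2\nu}{d^3h}\right).$$
*If $R/r\le\sqrt d$, the left side is also at most $C(\kappa^2d/\nu)^{1/4}$. Each round takes $O(d^2)$ arithmetic operations and at most two evaluations of the gauge $\inf\{\lambda>0:\mathbf x\in\lambda\mathcal K\}$.*

When $R/r>\sqrt d$, this learner uses an affine change of coordinates that depends only on $\mathcal K$. We regard it as fixed in advance. To absorb the logarithms in Lemma 1, define
$$\bar\Pi(\varepsilon)=\begin{cases}\Pi(\varepsilon),&\varepsilon_*<\varepsilon\le1,\\ \Pi(\varepsilon)\ln(ed)\ln^3(e\varepsilon_*/\varepsilon),&0<\varepsilon\le\varepsilon_*.\end{cases}$$
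The function $\varepsilon\bar\Pi(\varepsilon)$ is nonincreasing and at least $1$.

**Lemma 2.** *There is an absolute constant $C_0\ge80$ with the following property. For $\varepsilon\in(0,1]$ and $L\ge d$, let $\mathcal A(\varepsilon,L)$ be the learner of Lemma 1 with $n=\lceil C_0L\bar\Pi(\varepsilon)/\varepsilon\rceil$ and $\gamma=e^{-4L}$. Then its regret is at most $\varepsilon n$ with probability at least $1-e^{-4L}$.*

### 3.2 Our Proposed Algorithm

Let $\varepsilon_j=2^{-j}$. The input is a list $L_0,\dots,L_J$, where $e^{-L_j}$ is the tolerated probability of regret of order $\varepsilon_jT$. We require
$$L_j\ge d+\ln T\ \text{ for all }j,\qquad\sum_{j=0}^JL_j\bar\Pi(\varepsilon_j)\le\frac{\varepsilon_JT}{4C_0}.\tag{3}$$

For each $j$, we train a copy of $\mathcal A(\varepsilon_j,L_j)$ on a random subset of the rounds. In the other rounds, we follow the copies that have done well. This plan meets two difficulties.

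- A copy that fails keeps causing regret in its training rounds, so it must be stopped.
- A copy may fall behind without having failed, because other copies can have negative regret. Stopping it must not destroy the guarantee it was meant to provide.

We therefore replace a lagging copy by a fresh one with the same $L_j$ and twice the tolerance $\varepsilon$. The training cost decreases geometrically along this chain. Moreover, if the old copy had not failed, the lead over it pays for the regret of the new one.

Formally, for $0\le i\le j\le J$, copy $a=(j,i)$ is an instance of $\mathcal A(\varepsilon_i,L_j)$ with horizon $n_a$. We set
$$\varepsilon_a=\varepsilon_i,\qquad p_a=\frac{n_a}{2T},\qquad\eta_a=\frac{p_a\varepsilon_a}2.$$
Since $\sum_{i\le j}\bar\Pi(\varepsilon_i)\le2\bar\Pi(\varepsilon_j)$, the definition of $n_a$ and (3) give
$$p_a\varepsilon_a^2T\ge\frac{C_0L_j}2,\qquad\sum_ap_a\varepsilon_a\le\frac{\varepsilon_J}2,\qquad\sum_ap_a\le\frac12.\tag{4}$$
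Condition (3) also gives $4^J\le T$, so there are at most $(J+1)^2\le T$ copies.

---

**Algorithm 1.** Chains of Bandit Learners

**Input:** $L_0,\dots,L_J$ satisfying (3)

**Initialization:** $W_a=1$ and $S_a=0$ for all $a$. The live copies are $(j,j)$ for $0\le j\le J$.

**for** $t=1,\dots,T$ **do** (all indices range over the live copies; if there are none, play $\mathbf 0$)

1. Set $w_a=\eta_aW_a/\sum_b\eta_bW_b$ and $P_a=p_a+(1-\sum_bp_b)w_a$.
2. Draw $a_t\sim P$. With probability $p_{a_t}/P_{a_t}$, declare $t$ a *training round* of $a_t$.
3. Draw a fresh seed, play the resulting decision $\mathbf x_t$ of copy $a_t$, and observe $f_t(\mathbf x_t)$.
4. Update the state of $a_t$ only if $t$ is one of its first $n_{a_t}$ training rounds.
5. Set $\hat f_{a,t}=f_t(\mathbf x_t)\mathbf 1\{a_t=a\}/P_a$ and $m_t=\sum_aw_a\hat f_{a,t}$.
6. Set $W_a\leftarrow W_a\big(1+\eta_a(m_t-\hat f_{a,t})\big)$ and $S_a\leftarrow S_a+m_t-\hat f_{a,t}$.
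7. Retire each $a=(j,i)$ with $S_a\le-17\varepsilon_aT$. If $i\ge1$, make $(j,i-1)$ live in its place.

**end for**

---

The weight update is the Prod rule with multiple learning rates of Gaillard et al. [11]. Paying for a less trained base learner with negative regret is an idea from Corral [1]. After initialization, a round takes $O(d^2+\log T)$ operations and at most two gauge evaluations. The algorithm is thus projection-free, although it accesses $\mathcal K$ through the gauge rather than through linear optimization. On the $\ell_p$ balls used in [18], the gauge is a multiple of the $\ell_p$ norm.

### 3.3 Theoretical Guarantees

Let $I_a$ be the possibly empty interval of rounds in which $a$ is live. Let $\hat F_a=\sum_{t\in I_a}\hat f_{a,t}$, let $S_a$ denote its final value, and fix a minimizer $\mathbf x^*$ of $\sum_tf_t$. The first lemma below holds on every run, even if all copies fail.

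**Lemma 3.** *Every copy satisfies $S_a\le2\varepsilon_aT+\varepsilon_a\hat F_a/2$. If every round has a live copy, then*
$$\sum_{t=1}^Tf_t(\mathbf x_t)\le\sum_{t=1}^Tm_t+9\varepsilon_JT.$$

**Lemma 4.** *For each copy $a=(j,i)$, with probability at least $1-3e^{-4L_j}$,*
$$\hat F_a\le\sum_{t\in I_a}f_t(\mathbf x^*)+3\varepsilon_aT.$$

Together, they show that the $j$-th guarantee needs only the $j$-th chain to succeed.

**Theorem 1.** *Under Assumptions 1 and 2 and condition (3), Algorithm 1 ensures*
$$\Pr[\mathrm{Regret}(T)>16\varepsilon_jT]\le e^{-L_j}\qquad\text{for all }j=0,\dots,J.$$

Two choices of the input give our upper bounds. Let $B_0=d^{3/2}\sqrt T\ln^{5/2}(edT)$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(a) For every $B\in[CB_0,T]$, one algorithm satisfies $\mathbb E[\mathrm{Regret}(T)]\le33B$ and*
$$\Pr[\mathrm{Regret}(T)>32\varepsilon T]\le\exp\left(-\frac{cB}{\bar\Pi(\varepsilon)\ln(eT)}\right)\qquad\text{for all }\varepsilon\in[B/T,1].$$

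*(b) There is an algorithm with sub-Gaussian scale*
$$\sigma\le C\big(\kappa\ln(ed)\big)^{1/3}\sqrt d\,T^{2/3}+CB_0.$$

*Remark 1.* For fixed $d$, part (b) improves the $O(T^{3/4}\sqrt{\ln(e/\gamma)})$ bound of BFW-LS to $O(T^{2/3}\sqrt{\ln(e/\gamma)})$. Part (a) with $B=CB_0$ gives regret $\tilde O(d^{3/2}\sqrt T+\sqrt{dT}\ln(1/\gamma))$ for all $\gamma$ simultaneously, where $\tilde O$ hides only logarithms of $d$ and $T$.

Next, we show that these bounds are nearly optimal, regardless of computation.

**Theorem 3.** *For every $d\ge1$ and $\kappa\in[1,\sqrt d]$, there is a $(1/\kappa)$-strongly convex set $\mathcal K$ of diameter $2$ that satisfies Assumption 1 with $r=1/\kappa$ and $R=1$, on which the following hold. For $\kappa=1$, it is $\mathcal B^d$. All losses may be restricted to $\kappa$-Lipschitz ones satisfying Assumption 2.*

*(a) Suppose that an algorithm has expected regret at most $B$ on every loss sequence. For each $\varepsilon\in(0,1]$ with $\varepsilon T\ge C(B+1)$, some loss sequence gives*
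$$\Pr[\mathrm{Regret}(T)\ge c\varepsilon T]\ge\frac18\exp\left(-\frac{CB}{\Pi(\varepsilon)}\right).$$

*(b) If $T\ge Cd^3$, every sub-Gaussian scale of every algorithm satisfies*
$$\sigma\ge c\,\kappa^{1/3}\sqrt d\,T^{2/3}.$$

*Remark 2.* By the two parts (a), the optimal tail exponent at expected regret $B\ge CB_0$ is
$$\tilde\Theta\left(B\max\left\{\frac{\varepsilon}{d^2},\frac{\varepsilon^3}{\kappa^2d}\right\}\right).$$
It is linear in the threshold below $\varepsilon_*$ and cubic above it. When $B$ is of order $\varepsilon T$, Theorem 3(a) has the same order as the fixed-confidence lower bound of [15]. Its new content is that the exponent shrinks in proportion to $B$.

*Remark 3.* For $T\ge Cd^6\ln^{15}(edT)$, the two parts (b) differ by a factor $O(\ln^{1/3}(ed))$. By (2), this gives the formula in the abstract for the worst case over sets with a given lower bound, at most $2$, on $\alpha_KD$. Up to that factor, the optimal scale is $\sqrt d\,T^{2/3}$ when $\alpha_KD=\Omega(1)$, and $(dT)^{2/3}$ over arbitrary convex bodies. Unlike at a fixed confidence level, the benefit of curvature persists as $T\to\infty$.

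## 4 Conclusion

We have determined the optimal sub-Gaussian scale of the regret in BCO over strongly convex sets, exactly in the horizon and up to $O(\ln^{1/3}(ed))$ in the dimension and curvature. It follows from a trade-off between expected regret and tail probability that changes form at the threshold $\kappa T/\sqrt d$. It remains open to remove the last logarithm, to treat short horizons, and to obtain the same tails with one linear optimization per round.

# Supplementary Material

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 2

Since $4L\le d+4L\le5L$, we have $\nu=C'\bar\Pi(\varepsilon)/\varepsilon$ for some $C'\in[C_0/5,C_0/2]$. In this proof, $C$ does not depend on $C_0$.

If $\varepsilon>\varepsilon_*$, then $R/r=\kappa<\sqrt d$ and $\nu=C'\kappa^2d/\varepsilon^4$. The second bound of Lemma 1 equals $C\varepsilon/C'^{1/4}$.

If $\varepsilon\le\varepsilon_*$, put $y=\varepsilon_*/\varepsilon$, $\ell=\ln(ey)$, and $\bar h=\ln(e+\nu)$. Then
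$$\nu=\frac{C'd^2\ln(ed)\,\ell^3}{\varepsilon^2},\qquad X:=\frac{\kappa^2\nu}{d^3}=C'y^2\ln(ed)\,\ell^3.$$
From $\nu\ge d^2$ and $1/\varepsilon\le y\sqrt d$, we get $\ln(ed)\le\bar h\le C\ln(eC')\ln(ed)\,\ell$. Using $\ln(\bar h/h)\le\sqrt{\bar h/h}$, we obtain
$$\sqrt h\ln(e+X/h)\le2\sqrt{\bar h}\ln(e+X/\bar h)\le C\sqrt{\bar h}\,\ln(eC')\,\ell.$$
So the first bound of Lemma 1 is at most $C\varepsilon\ln^{3/2}(eC')/\sqrt{C'}$.

In both cases, the bound is at most $\varepsilon$ once $C_0$ is large enough. ∎

### A.2 Proof of Lemma 3

By (4), $P_a\ge\max\{p_a,w_a/2\}$. Hence $0\le\hat f_{a,t}\le1/p_a$ and $0\le m_t\le2$. In particular, $\eta_a(m_t-\hat f_{a,t})\ge-1/2$, so the weights stay positive.

The definition of $m_t$ gives $\sum_{a\text{ live}}\eta_aW_a(m_t-\hat f_{a,t})=0$. Thus the sum of all weights never changes, and $W_a\le T$. We now use $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, together with $(m_t-\hat f_{a,t})^2\le4+\hat f_{a,t}/p_a$. This gives
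$$S_a\le\frac{\ln T}{\eta_a}+\eta_a\left(4T+\frac{\hat F_a}{p_a}\right)=\frac{2\ln T}{p_a\varepsilon_a}+2p_a\varepsilon_aT+\frac{\varepsilon_a\hat F_a}2.$$
By (4) and $L_j\ge\ln T$, each of the first two terms is at most $\varepsilon_aT$. This proves the first claim.

In any round with a live copy,
$$f_t(\mathbf x_t)=\sum_{a\text{ live}}P_a\hat f_{a,t}=m_t-\sum_{a\text{ live}}p_a(m_t-\hat f_{a,t}).$$
Summing over $t$ gives $\sum_tf_t(\mathbf x_t)=\sum_tm_t-\sum_ap_aS_a$. A score falls by at most $1/p_a\le\varepsilon_aT$ per round, so the retirement rule ensures $S_a\ge-18\varepsilon_aT$. The second claim now follows from (4). ∎

### A.3 Proof of Lemma 4

Write $p=p_a$, $\varepsilon=\varepsilon_a$, $n=n_a=2pT$, and $L=L_j$. Let $\chi_t$ indicate that $t$ is a training round of $a$. Whether $t\in I_a$ is determined by the past. Given the past, $\chi_t$ has mean $p\mathbf 1\{t\in I_a\}$. We show that each of three events fails with probability at most $e^{-4L}$.

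*First, $\sum_t\chi_t\le n$.* By the Chernoff bound and (4), this fails with probability at most $e^{-pT/3}\le e^{-4L}$.

*Second, the copy has regret at most $\varepsilon n$ on its first $n$ training rounds.* Pad the losses of these rounds with zero functions if there are fewer than $n$. Treat all randomness other than the seeds of these rounds as belonging to the adversary. A training round is declared before its seed is drawn. Hence each loss in the padded sequence is determined by the adversary's randomness and the earlier seeds, and Lemma 2 applies.

*Third, $\sum_tY_t\le\varepsilon T$, where*
$$Y_t=\mathbf 1\{t\in I_a\}\left(\hat f_{a,t}-f_t(\mathbf x^*)-\frac{\chi_t}p\big(f_t(\mathbf x_t)-f_t(\mathbf x^*)\big)\right).$$
For $t\in I_a$, let $\mu_t$ be the expected loss of a decision drawn from the current state of $a$. Given the past, $\hat f_{a,t}$ has mean $\mu_t$, and the term containing $\chi_t$ has mean $\mu_t-f_t(\mathbf x^*)$. So $Y_t$ is a martingale difference. It is at most $2/p$ and has conditional variance at most $4/p$. By Freedman's inequality and (4), the event fails with probability at most
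$$\exp\left(-\frac{\varepsilon^2T^2}{8T/p+4\varepsilon T/(3p)}\right)\le e^{-p\varepsilon^2T/10}\le e^{-4L}.$$

On all three events, $\hat F_a-\sum_{t\in I_a}f_t(\mathbf x^*)\le\varepsilon T+\varepsilon n/p=3\varepsilon T$. ∎

### A.4 Proof of Theorem 1

Fix $j$. With probability at least $1-3Te^{-4L_j}\ge1-e^{-L_j}$, the conclusion of Lemma 4 holds for all copies $(j,i)$. We work on this event.

Each of these copies has $\hat F_a\le4T$. Hence $S_a\le4\varepsilon_aT$ by Lemma 3, and $S_a\ge-\hat F_a\ge-4T$. The latter bound shows that $(j,0)$ is never retired. The intervals of chain $j$ therefore partition $\{1,\dots,T\}$.

For a copy $a$ in this chain,
$$\sum_{t\in I_a}\big(m_t-f_t(\mathbf x^*)\big)=S_a+\hat F_a-\sum_{t\in I_a}f_t(\mathbf x^*)\le S_a+3\varepsilon_aT.$$
This is at most $7\varepsilon_aT$ in general, and at most $-14\varepsilon_aT$ if $a$ is retired.

If $(j,j)$ is never retired, the total over the chain is at most $7\varepsilon_jT$. Otherwise, let $(j,i)$ be the last copy made live. Its predecessor contributes at most $-14\varepsilon_{i+1}T=-7\varepsilon_iT$, and all earlier contributions are negative. The total is then at most $0$.

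In both cases, Lemma 3 gives $\mathrm{Regret}(T)\le7\varepsilon_jT+9\varepsilon_JT\le16\varepsilon_jT$. ∎

### A.5 Proof of Theorem 2

For $B\in[CB_0,T]$, choose $J$ with $B\le\varepsilon_JT<2B$. For every $\varepsilon\in[B/T,1]$, there is then a $j\le J$ with $\varepsilon\le\varepsilon_j<2\varepsilon$. Moreover, for large enough $C$,
$$\sum_{j=0}^J(d+\ln T)\bar\Pi(\varepsilon_j)\le2(d+\ln T)\bar\Pi(\varepsilon_J)\le\frac{2B_0^2}B\le\frac B{8C_0}.\tag{5}$$

(a) Take
$$L_j=d+\ln T+\frac B{8C_0(J+1)\bar\Pi(\varepsilon_j)}.$$
Condition (3) follows from (5). The tail bound follows from Theorem 1, because $J+1\le2\ln(eT)$ and $\bar\Pi$ is nonincreasing. Since the regret never exceeds $T$, its expectation is at most $32B+Te^{-L_J}\le33B$.

(b) Summing separately on the two sides of $\varepsilon_*$ gives
$$\sum_j\varepsilon_j^2\bar\Pi(\varepsilon_j)=\sum_{\varepsilon_j>\varepsilon_*}\frac{\kappa^2d}{\varepsilon_j}+d^2\ln(ed)\sum_{\varepsilon_j\le\varepsilon_*}\varepsilon_j\ln^3\frac{e\varepsilon_*}{\varepsilon_j}\le C\kappa d^{3/2}\ln(ed).\tag{6}$$
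Let $B$ be a large constant times $(\kappa\ln(ed))^{1/3}\sqrt d\,T^{2/3}+B_0$. If $B>T$, every algorithm has scale $B$. Otherwise, take $L_j=d+\ln T+(\varepsilon_jT/B)^2$. Condition (3) follows from (5) and (6).

Given $\gamma$, put $\varepsilon=(B/T)\sqrt{\ln(e/\gamma)}$. If $\varepsilon>1$, the regret is always below $\varepsilon T$. Otherwise, the index with $\varepsilon\le\varepsilon_j<2\varepsilon$ has $L_j\ge\ln(1/\gamma)$. By Theorem 1, the regret exceeds $32\varepsilon T$ with probability at most $\gamma$. So the algorithm has scale $32B$. ∎

## B Proofs of the Lower Bounds

We hide a minimizer at a random sparse point while barely changing the function elsewhere, in the spirit of [3,15]. To obtain a bound that scales with the expected regret, we make the function homogeneous with the help of an extra variable $s$. The information in a query is then controlled by $s^2$, while its regret is at least proportional to $s$.

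### B.1 A Random Homogeneous Convex Function

Let $q=km$, and split $\{1,\dots,q\}$ into $k$ blocks of size $m$. Independently in each block $i$, choose a uniform coordinate $j_i$ and a uniform sign $\xi_i$. Let $\theta=\sum_i\xi_i\mathbf e_{j_i}$. For $\rho\in(0,1]$, put $U=q/(\rho k)$. For $(\mathbf z,s)\in\mathbb R^q\times\mathbb R$, define
$$\Psi(\mathbf z,s)=\frac1q\sum_{j=1}^q\sqrt{s^2+z_j^2},$$
$$H_\theta(\mathbf z,s)=\min_{t\ge0}\ \max_{1\le\beta\le8/\rho}\left\{\left(3-\frac1\beta\right)\Psi(\mathbf z-tU\theta,s)-\beta(s-t)-4t\right\}.$$

**Lemma 5.** *There is an absolute constant $\rho_0\in(0,1/12]$ such that the following hold whenever $k^{-1/2}\le\rho\le\rho_0$.*

1. *$H_\theta$ is convex and positively homogeneous. It is $(3/q)$-Lipschitz in $\mathbf z$ for the $\ell_1$ norm, and $(11/\rho)$-Lipschitz in $s$.*
2. *$H_\theta(U\theta,1)\le-1$, and $-2s\le H_\theta(\mathbf z,s)\le3s+3\|\mathbf z\|_1/q$ for $s\ge0$.*
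3. *For all $\mathbf z$ and $s>0$, we have $\mathbb E_\theta H_\theta(\mathbf z,s)\ge s/2$ and $\mathrm{Var}_\theta H_\theta(\mathbf z,s)\le Cs^2k\rho^2/q^2$.*

*Proof.* The expression in braces is jointly convex and positively homogeneous in $(\mathbf z,s,t)$, and has the stated Lipschitz constants. For $\beta=4$, it equals $\frac{11}4\Psi(\mathbf z-tU\theta,s)-4s$. This tends to infinity with $t$, so the minimum is attained. It is also at least $-2s$ for $s\ge0$. The two upper bounds in part 2 follow by taking $t=1$ and $t=0$. This proves parts 1 and 2.

For part 3, homogeneity allows us to take $s=1$. Fix $\mathbf z$, and let $A=\Psi(\mathbf z,1)\ge1$ and $\psi(y)=\sqrt{1+y^2}$. Denote the expression in braces by $\Gamma_\beta(t)$. Let $t^*$ be the smallest minimizer of $\max_\beta\Gamma_\beta$, and put $\tau=Ut^*$. Differentiation gives
$$\Gamma_\beta'(t)=\left(3-\frac1\beta\right)\frac{Z(Ut)}\rho+\beta-4,\qquad Z(y)=\frac1k\sum_{i=1}^k\psi'(y-\xi_iz_{j_i}).\tag{7}$$
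The function $Z$ is increasing. For each $y$, it is an average of $k$ independent variables in $[-1,1]$, and $\mathbb EZ(0)=0$. We will show that $\mathbb E\tau^2\le C\rho^2$ uniformly in $\mathbf z$.

*Step 1: $\Pr[\tau>0]\le3e^{-A/72}$.* At $t=0$, the maximizing $\beta$ is $\beta^*=\min\{\sqrt A,8/\rho\}$. If $\Gamma_{\beta^*}'(0)>0$, convexity gives $t^*=0$. So by (7), $\tau>0$ requires $3|Z(0)|\ge\rho(\beta^*-4)$.

This is impossible when $\beta^*=8/\rho$. When $\beta^*=\sqrt A\ge8$, it requires $|Z(0)|\ge\rho\sqrt A/6$. By Hoeffding's inequality and $k\rho^2\ge1$, this has probability at most $2e^{-A/72}$. For $A<64$, the claimed bound exceeds $1$.

*Step 2: $\mathbb E\tau^4\le CA^{12}\rho^4$.* If $Z(y)>2\rho$ for some $y\ge0$, then (7) gives $\Gamma_\beta'(t)>1$ for all $\beta$ and all $t\ge y/U$. Therefore
$$\Pr[\tau>y]\le\Pr[Z(y)\le2\rho].\tag{8}$$
We have
$$\mathbb EZ(y)=\frac1q\sum_{j=1}^q\frac{\psi'(z_j+y)-\psi'(z_j-y)}2,$$
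and every summand is nonnegative. At least half of the coordinates satisfy $|z_j|\le2A$. For such a coordinate and $y\le3A$, the summand is at least $y(26A^2)^{-3/2}$, because $\psi''(x)=(1+x^2)^{-3/2}$. For $y\ge3A$, it is at least $\psi'(A)\ge1/\sqrt2$. Writing $y=300A^3v$, we obtain $\mathbb EZ(y)\ge\min\{v,1/3\}$.

For $4\rho\le v\le1/3$, Hoeffding's inequality bounds the right side of (8) by $e^{-kv^2/8}$.

For $v\ge1/3$, let $N$ count the blocks with $|z_{j_i}|>y/2$. If $N\le k/4$, then $Z(y)\ge\frac34\psi'(50)-\frac14>2\rho$. Since $\mathbb EN\le2kA/y$, the Chernoff bound shows that the right side of (8) is at most $(8eA/y)^{k/4}\le(12v)^{-k/4}$.

Finally, $k\ge\rho^{-2}\ge144$, so
$$\mathbb E\left(\frac\tau{300A^3}\right)^4\le(4\rho)^4+\int_0^\infty4v^3e^{-kv^2/8}\,dv+\int_{1/3}^\infty4v^3(12v)^{-k/4}\,dv\le256\rho^4+\frac C{k^2}\le C\rho^4.$$

*Step 3: mean and variance.* By the Cauchy–Schwarz inequality and the two steps above,
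$$\mathbb E\tau^2\le\sqrt{\mathbb E\tau^4\,\Pr[\tau>0]}\le C\rho^2A^6e^{-A/144}\le C\rho^2,$$
where $C$ does not depend on $\rho_0$. Taking $\beta=1$ gives $H_\theta(\mathbf z,1)\ge1-3t^*\ge1-3\rho\tau$. Hence the mean is at least $1-C\rho^2$, which is at least $1/2$ if $\rho_0$ is small enough.

Let $\theta^{(i)}$ be obtained by resampling block $i$, so that $\|\theta^{(i)}-\theta\|_1\le2$. Using $t=t^*$ in the definition of $H_{\theta^{(i)}}$ gives $H_{\theta^{(i)}}(\mathbf z,1)-H_\theta(\mathbf z,1)\le6\tau/q$. The Efron–Stein inequality now yields
$$\mathrm{Var}_\theta H_\theta(\mathbf z,1)\le\sum_{i=1}^k\mathbb E\big(H_{\theta^{(i)}}(\mathbf z,1)-H_\theta(\mathbf z,1)\big)_+^2\le\frac{36k\,\mathbb E\tau^2}{q^2}\le\frac{Ck\rho^2}{q^2}.\qquad∎$$

### B.2 Proof of Theorem 3

Let $k_0=\lceil\rho_0^{-2}\rceil$, $\delta=\rho_0\varepsilon/44$, and $s(\mathbf x)=1+x_d$. On $\mathcal B^d$ we have $0\le s\le2$, with $s=0$ only at $-\mathbf e_d$.

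We construct $\mathcal K\subseteq\mathcal B^d$, a function $g_0$, a random function $g_\theta$, and a point $\mathbf u_\theta\in\mathcal K$. Both functions will be convex, $\kappa$-Lipschitz, and at most $1/4$ in absolute value on $\mathcal K$. They will satisfy, on $\mathcal K$,
$$g_0(-\mathbf e_d)=0,\qquad g_0\ge\frac{\delta s}2,\qquad g_\theta(\mathbf u_\theta)\le-\delta,\qquad g_\theta\ge-2\delta s,\tag{9}$$
$$\mathbb E_\theta(g_\theta-g_0)^2\le\frac{C\delta s^2}{\Pi(\varepsilon)}.\tag{10}$$
If $d\le k_0$, take $\mathcal K=\mathcal B^d$, $g_0=\delta s$, $g_\theta=-\delta s$, and $\mathbf u_\theta=\mathbf 0$. Then (9) is clear, and (10) follows from $\Pi(\varepsilon)\le k_0^2/\varepsilon$. For the construction below, assume $d>k_0$.

**The set.** Put
$$m=\max\{1,\lfloor\kappa^2/(2k_0)\rfloor\},\qquad k=\lfloor(d-1)/m\rfloor,\qquad q=km.$$
Then $k_0\le k\le4k_0d/\kappa^2$ and $d/4\le q\le d-1$. Write $\mathbf x'$ for the first $q$ coordinates of $\mathbf x$. If $m=1$, let $\|\cdot\|_{\mathcal K}=\|\cdot\|_2$. If $m\ge2$, let
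$$\|\mathbf x\|_{\mathcal K}^2=\|\mathbf x\|_2^2+\|\mathbf x'\|_1^2/k.$$
In the second case, $1+m\le\kappa^2$. So in both cases $\|\mathbf x\|_2\le\|\mathbf x\|_{\mathcal K}\le\kappa\|\mathbf x\|_2$.

Let $\mathcal K$ be the unit ball of this norm. For $\mathbf x,\mathbf y\in\mathcal K$,
$$\|\lambda\mathbf x+(1-\lambda)\mathbf y\|_{\mathcal K}\le\sqrt{1-\lambda(1-\lambda)\|\mathbf x-\mathbf y\|_2^2}\le1-\tfrac12\lambda(1-\lambda)\|\mathbf x-\mathbf y\|_2^2.$$
By the triangle inequality, $\mathcal K$ is $(1/\kappa)$-strongly convex. It contains $\pm\mathbf e_d$ and all points $\mathbf u_\theta=(\theta/\sqrt{2k},\mathbf 0)$. Each of its points satisfies $\|\mathbf x'\|_1\le\sqrt k$.

**The functions.** Apply Lemma 5 with $\rho=\max\{\rho_0\varepsilon,k^{-1/2}\}$, so that $\delta\le\rho/44$. Define
$$g_\theta(\mathbf x)=\delta H_\theta\big(U\sqrt{2k}\,\mathbf x',\,s(\mathbf x)\big),\qquad g_0=\mathbb E_\theta g_\theta.$$
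On $\mathcal K$, we have $|g_\theta|\le\delta(6+3\sqrt2/\rho)\le1/4$. The Euclidean Lipschitz constant is at most $(\delta/\rho)(3\sqrt{2m}+11)\le\sqrt m\le\kappa$. The same bounds hold for $g_0$.

Parts 2 and 3 of Lemma 5 give (9). They also give (10), because
$$\frac{\delta k\rho^2}{q^2}\le C\,\frac{\max\{k\varepsilon^3,\varepsilon\}}{d^2}\le\frac C{\Pi(\varepsilon)}.$$

**Proof of part (a).** For $g\in\{g_0,g_\theta\}$, draw the losses independently before the game, as follows.

- With probability $1/2$, $f_t$ is a constant function whose value is uniform on $[0,1]$.
- Otherwise $f_t=g+\zeta_t$, where $\zeta_t$ has the symmetric triangular density $\phi$ on $[1/4,3/4]$. We call such a round *active*.

Denote the resulting laws by $\mathbb P_0$ and $\mathbb P_\theta$. The observation at $\mathbf x$ has density $\frac12+\frac12\phi(\cdot-g(\mathbf x))$ on $[0,1]$. This density is at least $1/2$, and $\phi$ is $16$-Lipschitz. Hence the $\chi^2$ divergence, and therefore the Kullback–Leibler divergence, between the two observations is at most $128(g_\theta(\mathbf x)-g_0(\mathbf x))^2$.

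Write $s_t=s(\mathbf x_t)$. Comparing with $-\mathbf e_d$ under $\mathbb P_0$ and using (9), we get
$$\mathbb E_0\sum_ts_t\le\frac{4B}\delta.$$
Let $\Delta_\theta$ be the Kullback–Leibler divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)$ restricted to the history of decisions and observations. The chain rule, (10), and $s_t^2\le2s_t$ give $\mathbb E_\theta\Delta_\theta\le CB/\Pi(\varepsilon)$. Fix $\theta$ with $\Delta_\theta\le CB/\Pi(\varepsilon)$.

Let $E=\{\sum_ts_t\le T/16\}$. By Markov's inequality, $\mathbb P_0(E^c)\le64B/(\delta T)$. Since $\Pi(\varepsilon)\ge1$, a large enough constant in the hypothesis $\varepsilon T\ge C(B+1)$ ensures
$$\mathbb P_0(E)\ge\frac12,\qquad2\Delta_\theta\le\frac T{16},\qquad e^{-T/16}\le\frac18.$$
The data processing inequality gives $\Delta_\theta\ge\frac12\ln(1/\mathbb P_\theta(E))-\ln2$. Thus $\mathbb P_\theta(E)\ge\frac14e^{-2\Delta_\theta}$.

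Fewer than $T/4$ rounds are active with probability at most $e^{-T/8}\le\frac18e^{-2\Delta_\theta}$. So with $\mathbb P_\theta$-probability at least $\frac18e^{-2\Delta_\theta}$, the event $E$ holds and at least $T/4$ rounds are active. In that case, (9) gives
$$\mathrm{Regret}(T)\ge\sum_{t\text{ active}}\big(g_\theta(\mathbf x_t)-g_\theta(\mathbf u_\theta)\big)\ge\frac{\delta T}4-2\delta\sum_ts_t\ge\frac{\delta T}8.$$
By averaging, some fixed loss sequence achieves at least the same probability.

**Proof of part (b).** A scale $\sigma$ implies $\Pr[\mathrm{Regret}(T)\ge x]\le e^{1-x^2/\sigma^2}$ for all $x>0$. In particular, the expected regret is at most $2\sigma$.

Take $\varepsilon=\varepsilon_*$, for which $\Pi(\varepsilon_*)=d^{5/2}/\kappa$. If the hypothesis of part (a) fails for $B=2\sigma$, then $T\ge Cd^3$ gives $\sigma\ge c\varepsilon_*T$. If it holds, part (a) gives
$$\left(\frac{\varepsilon_*T}\sigma\right)^2\le C+\frac{C\sigma}{\Pi(\varepsilon_*)}.$$
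In both cases,
$$\sigma\ge c\min\left\{\varepsilon_*T,\ \big(\varepsilon_*^2T^2\,\Pi(\varepsilon_*)\big)^{1/3}\right\}.$$
Since $T\ge d^3$, we have $\varepsilon_*T\ge\Pi(\varepsilon_*)$. The minimum is therefore the second term, which equals $\kappa^{1/3}\sqrt d\,T^{2/3}$. ∎
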